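# THE EXACT MODULUS OF CONTINUITY FOR SOBOLEV SOLUTIONS IN VARIATIONAL IMAGE DENOISING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the denoising energy $\int_\Omega (p-f)^2+\phi(|Df|)$ for scalar images on a bounded open set $\Omega\subset\mathbb R^d$. The potential $\phi$ is even, of class $C^2$ and of linear growth, with a positive and bounded second derivative. For each such $\phi$ and each concave modulus $\omega$, we give an integral condition which is necessary and sufficient for a minimizer to exist in $W^{1,1}\cap L^2$ for all data with modulus of continuity $O(\omega)$. Under this condition the datum may also contain a $W^{1,1}$ summand. For potentials with $\phi''(t)\asymp t^{-\mu}$, $\mu>2$, we deduce the critical fractional Sobolev exponent of the datum. Finally, if $\Omega$ is Lipschitz and $\phi''\le1$, the half-quadratic algorithm converges strongly in $W^{1,1}$ to these minimizers.

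**Key words.** image denoising, linear growth, modulus of continuity, calculus of variations

**AMS subject classifications.** 35J, 49J, 49N

## 1. Introduction

A basic task in image recovery is to reconstruct an image $f$ from a noisy observation $p$ without destroying its edges. The model studied by Aubert and Vese [1] does this by minimizing

$$J(f)=\int_\Omega (p-f)^2\,dx+\int_\Omega\phi(|Df|)\,dx\quad\text{on}\quad \mathcal V=\{f\in L^2(\Omega):\ Df\in L^1(\Omega)^d\},\tag{1.1}$$

where $\phi$ is convex and grows linearly. Gradients of minimizing sequences can concentrate, so the minimum need not be attained. The existence theorem of [1, Theorem 4.8] states that it is attained when $d=2$ and $p$ is Lipschitz with values in $[0,1]$. Later results cover $W^{1,1}$ data on convex domains [14], and bounded data when $\phi''(t)$ decays no faster than $t^{-\mu}$ for some $\mu<2$ [4], [5].

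Our aim is to determine exactly which moduli of continuity can replace the Lipschitz one. Let $\phi$ be even, of class $C^2$ and of linear growth, with $\phi''$ positive and bounded. Let $\omega$ be a concave modulus. Define $\kappa(t)$ and $r(t)>0$ by

$$\kappa(t)=\phi'(\infty)-\phi'(t),\qquad r(t)\,\omega(r(t))=\kappa(t).$$

We prove that, on any bounded open set and in any dimension, *problem (1.1) has a solution for every datum with modulus of continuity $O(\omega)$ if and only if*

$$\int_0^\infty\frac{r(t)}{\omega(r(t))}\,dt=+\infty .\tag{1.2}$$

No power bound, monotonicity or doubling property of $\phi''$ is required. When (1.2) holds, existence persists for all data in $L^2$ that are locally the sum of such a function and a $W^{1,1}$ function.

Section 2 lists the assumptions, evaluates (1.2) in examples, and compares the result with earlier work. In section 3 we regularize the problem and prove a local estimate by testing with a truncation of the flux. Section 4 derives existence from (1.2). Section 5 proves that (1.2) is necessary and treats fractional Sobolev data. In section 6 we return to the algorithm of [1].

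## 2. The model. Assumptions and earlier work

Throughout, $\Omega\subset\mathbb R^d$, $d\ge1$, is nonempty, bounded and open, and $p\in L^2(\Omega)$. The space $\mathcal V$ has the norm $\|f\|_{L^2}+\|Df\|_{L^1}$. The letter $\mathcal O$ denotes an open set relatively compact in $\Omega$. There is no blur operator, and any weighting parameter is absorbed into $\phi$.

**Hypotheses for $\phi$ and $\omega$.**

(H1) The function $\phi:\mathbb R\to[0,\infty)$ is even and of class $C^2$, and $\phi''$ is positive and bounded.

(H2) The limit $\ell=\lim_{t\to\infty}\phi'(t)$ is finite.

(H3) The function $\omega:(0,\infty)\to(0,\infty)$ is concave and nondecreasing. We set $\omega(0)=0$.

These hypotheses are in force in the whole paper. Up to an additive constant, every potential allowed in [1, Theorem 4.8] satisfies (H1) and (H2). The function $\kappa=\ell-\phi'$ decreases strictly from $\ell$ to $0$ on $[0,\infty)$. There is $c>0$ such that

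$$c(t-1)\le\phi(t)\le\phi(0)+\ell t,\qquad \frac{\phi'(t)}t\ge\frac c{1+t}\qquad(t>0).\tag{2.1}$$

By concavity, $\omega$ is subadditive, $r/\omega(r)$ is nondecreasing, and

$$\omega(y)\le\omega(r)+\frac{\omega(r)}r\,y\qquad(y\ge0,\ r>0).\tag{2.2}$$

The map $r\mapsto r\omega(r)$ is an increasing homeomorphism of $(0,\infty)$. Hence $r(t)$ is well defined and decreases to $0$.

We write $C^\omega(E)$ for the measurable functions $g$ such that $|g(x)-g(y)|\le K\omega(|x-y|)$ on $E$ for some $K$. We allow $\omega(0+)>0$. In particular, $\omega\equiv1$ on $(0,\infty)$ gives the bounded functions.

*Examples.* (1) For $\omega(r)=r^\alpha$, $0\le\alpha\le1$, condition (1.2) reads

$$\int_0^\infty\kappa(t)^{\frac{1-\alpha}{1+\alpha}}\,dt=+\infty.\tag{2.3}$$

For $\alpha=1$ this always holds, which is the case treated in [1]. For $\alpha=0$, that is, for bounded data, it is equivalent to $\int_0^\infty t\phi''(t)\,dt=+\infty$.

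(2) Let $\phi''(t)\asymp t^{-\mu}$ at infinity, with $\mu>1$. Then $\kappa(t)\asymp t^{1-\mu}$, and (2.3) means $\alpha\ge1-2/\mu$.

(3) In the previous example let $\mu>2$ and $\omega(r)\asymp r^{1-2/\mu}|\log r|^{\gamma}$ near $0$. The integrand of (1.2) equals $r(t)^2/\kappa(t)$ and is comparable to $t^{-1}(\log t)^{-\gamma\mu/(\mu-1)}$. So (1.2) holds exactly when $\gamma\le1-1/\mu$. For the potential $\sqrt{1+t^2}$ used in [1], the modulus $r^{1/3}|\log r|^{2/3}$ is admissible, and no higher power of the logarithm is.

The relaxation of (1.1) to $BV$ is classical [18]; the question here is whether its minimizer has a singular part. The proof in [1] rests on Temam's gradient estimate for integrands of minimal surface type [9].

Two lines of work are closest to ours. Łasica and Rybka [14] prove existence in $\mathcal V$ for $p\in W^{1,1}\cap L^2$ on convex domains. They also allow anisotropic integrands, which we do not, and in that generality the convexity of $\Omega$ is needed. We borrow their device of testing the differentiated equation with the gradient of a convex function of $Df$. Bildhauer and Fuchs [4], and Bildhauer, Fuchs, Müller and Tietz [5], treat bounded data for $\mu$-elliptic integrands with $\mu<2$. They absorb the datum into the second order term, as we do with its rough part. The one-dimensional study [10] identifies $\mu=2$ as critical for bounded data.

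Inheritance of moduli of continuity is studied in [6], [15], [17], and inclusion of jump sets in [7]. Neither property excludes a Cantor part when the modulus is not Lipschitz. The condition $\int^\infty t\phi''=\infty$ of Example (1) was found by Beck, Bulíček and Maringová [3] for a different question, the Lipschitz solvability of the Dirichlet problem. We know of no earlier criterion coupling a general $\phi$ with a general $\omega$.

## 3. Regularized problem. Estimates on the flux

The Meyers–Serrin construction shows that $C^\infty(\Omega)\cap\mathcal V$ is dense in $\mathcal V$, and $J$ is continuous on $\mathcal V$. So there are $v_k\in C^\infty(\Omega)\cap\mathcal V$ with $J(v_k)\to\inf_{\mathcal V}J$. Put $\Omega_k=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>1/k\}$, and choose $0<\varepsilon_k\le1/k$ with $\varepsilon_k\int_{\Omega_k}|Dv_k|^2\le1/k$. Let $f_k$ be the minimizer on $H^1(\Omega_k)$ of

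$$J_k(f)=\int_{\Omega_k}\Big((p-f)^2+\phi(|Df|)+\frac{\varepsilon_k}2|Df|^2\Big)dx .$$

Comparison with $v_k$ and (2.1) give

$$\limsup_kJ_k(f_k)\le\inf_{\mathcal V}J,\qquad \int_{\Omega_k}\big(f_k^2+|Df_k|+\varepsilon_k|Df_k|^2\big)\le C.\tag{3.1}$$

In this section we omit the index $k$. Constants never depend on $k$, and statements about $\mathcal O$ are meant for all $k\ge k_0(\mathcal O)$. The Euler equation is

$$\operatorname{div}Z=2(f-p),\qquad Z=\Big(\frac{\phi'(|Df|)}{|Df|}+\varepsilon\Big)Df.\tag{3.2}$$

The regularized integrand has a bounded and uniformly positive Hessian. Difference quotients therefore give $f\in H^2_{\rm loc}(\Omega_k)$, and hence $Z\in H^1_{\rm loc}(\Omega_k)^d$ (see [12, Chapter 8]).

We separate the gradient direction from the directions orthogonal to it:

$$s=|Df|,\quad e=\frac{Df}s,\quad P=I-e\otimes e,\quad H=D^2f,$$

$$h=e\cdot He,\quad w=PHe,\quad N=PHP.$$

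On $\{s=0\}$ we have $H=0$ a.e.; there we let $e$ be a fixed unit vector and read $\phi'(s)/s$ as $\phi''(0)$. Then $Ds=He=he+w$ and

$$DZ=AH,\qquad A=a_1\,e\otimes e+a_2P,\qquad a_1=\phi''(s)+\varepsilon,\quad a_2=\frac{\phi'(s)}s+\varepsilon .$$

For any matrix of the form $M=m_1\,e\otimes e+m_2P$,

$$\operatorname{tr}(AHMH)=a_1m_1h^2+(a_1m_2+a_2m_1)|w|^2+a_2m_2|N|^2.\tag{3.3}$$

For vector fields $X,Y\in H^1_{\rm loc}$ and $\zeta\in C_c^\infty$, mollification and two integrations by parts give

$$\int\operatorname{div}X\,\operatorname{div}(\zeta Y)=\int\zeta\operatorname{tr}(DX\,DY)+\int D\zeta\cdot(DX\,Y).\tag{3.4}$$

**LEMMA 3.1.** *The function $\Theta=1+a_1|h|+a_2|N|$ is bounded in $L^2(\mathcal O)$ independently of $k$.*

*Proof.* Take $0\le\zeta\in C_c^\infty(\Omega)$ with $\zeta=1$ on $\mathcal O$. Apply (3.4) with $X=Y=Z$ and integrate the last term by parts. This yields

$$\int\zeta\operatorname{tr}(AHAH)=\int\Big(\zeta(\operatorname{div}Z)^2+2(Z\cdot D\zeta)\operatorname{div}Z+Z\cdot D^2\zeta\,Z\Big).$$

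Since $|Z|\le\ell+\varepsilon s$, both $Z$ and $\operatorname{div}Z$ are bounded in $L^2$ by (3.1) and (3.2). The lemma follows from (3.3) with $M=A$. □

For $t\ge1$ we introduce the normalized truncation

$$\beta_t(y)=\frac{(\phi'(y)-\phi'(t))_+}{\kappa(t)}=\Big(1-\frac{\kappa(y)}{\kappa(t)}\Big)_+ .$$

It is Lipschitz, takes values in $[0,1]$, and vanishes on $[0,t]$. On $(t,\infty)$ it satisfies $\beta_t'=\phi''/\kappa(t)$. Because of this identity, $\phi''$ will cancel from the main term of the next estimate.

**LEMMA 3.2.** *Let $\psi\in C_c^\infty(\mathcal O)$ with $0\le\psi\le1$. Suppose that $p=g+\rho$ on $\mathcal O$, where $g\in W^{1,1}(\mathcal O)$ and $|\rho|\le Q$. Then, for every $t\ge1$,*

$$\int\psi\,\beta_t(s)\,(s-|Dg|)\le\frac{Q^2}{2\kappa(t)}\int_{\{s>t\}}\psi+C(1+Q)\,t^{-1/2}+C\varepsilon,\tag{3.5}$$

*where $C$ does not depend on $k$, $t$, $g$ or $Q$.*

*Proof.* Write $\beta=\beta_t(s)$ and $\beta'=\phi''(s)\mathbf 1_{\{s>t\}}/\kappa(t)$. The field $W=\beta e$ is a bounded Lipschitz function of $Df$. Thus $W\in H^1_{\rm loc}$, and

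$$DW=MH,\qquad M=\beta'\,e\otimes e+\frac\beta sP .$$

This formula also holds a.e. on $\{s=t\}$, where $Ds=0$ a.e.

Apply (3.4) with $X=Z$, $Y=W$ and $\zeta=\psi$. All terms in (3.3) are nonnegative, and $DZ\,W=\beta(a_1he+a_2w)$. Therefore

$$\int\operatorname{div}Z\,\operatorname{div}(\psi W)\ge\int\psi\beta'\phi''(s)h^2+R_1+R_2+R_3,$$

where

$$R_1=\int\beta\phi''(s)h\,e\cdot D\psi,\qquad R_2=\int\beta\frac{\phi'(s)}s\,w\cdot D\psi,\qquad R_3=\varepsilon\int\beta\,Ds\cdot D\psi .$$

On the other hand, $\operatorname{div}Z=2(f-g)-2\rho$. The term containing $f-g$ can be integrated by parts, because $g\in W^{1,1}\cap L^2(\mathcal O)$ and $\psi W\in H^1\cap L^\infty$ has compact support. Hence

$$\int\operatorname{div}Z\,\operatorname{div}(\psi W)=-2\int\psi\beta\,(s-e\cdot Dg)-2\int\psi\beta'\rho h-R_4,$$

where

$$R_4=2\int\rho\beta\Big(\psi\frac{\operatorname{tr}N}s+e\cdot D\psi\Big).$$

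We combine these two relations and use $-\phi''h^2-2\rho h\le\rho^2/\phi''$. The result is

$$2\int\psi\beta\,(s-|Dg|)\le\frac{Q^2}{\kappa(t)}\int_{\{s>t\}}\psi+\sum_{i=1}^4|R_i|.\tag{3.6}$$

To bound the remainders, put $\vartheta=(1+s)/\max(s,t)$. We have $\vartheta\le2$ everywhere and $\vartheta\ge1$ on $\{s>t\}$. Also $\vartheta^2\le2(1+s)/t$. By (3.1), Lemma 3.1 and the Cauchy–Schwarz inequality,

$$\int_{\mathcal O}\vartheta\,\Theta\le Ct^{-1/2}.\tag{3.7}$$

By (2.1), $|N|\le C(1+s)\Theta$. Since $\beta$ vanishes on $\{s\le t\}$, we get

$$|R_1|+|R_4|\le C(1+Q)\int_{\mathcal O}\vartheta\,\Theta .$$

Next, $R_3=-\varepsilon\int\big(\int_0^s\beta_t\big)\Delta\psi$, so $|R_3|\le C\varepsilon$ by (3.1).

The term $R_2$ needs another argument, because Lemma 3.1 does not control $a_2w$. We integrate by parts along the level sets of $f$. Define

$$\Lambda(y)=-\int_y^\infty\frac{\beta_t(\tau)\phi'(\tau)}{\tau^2}\,d\tau,\qquad S=sP=|Df|\,I-\frac{Df\otimes Df}{|Df|}.$$

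The function $\Lambda$ is Lipschitz and of class $C^1$, and

$$|\Lambda(s)|\le\frac\ell{\max(s,t)},\qquad S\,D(\Lambda(s))=\beta\frac{\phi'(s)}s\,w .$$

The symmetric matrix $S$ is a Lipschitz function of $Df$, so $S\in H^1_{\rm loc}$. On $\{s>0\}$ the chain rule gives

$$\operatorname{div}S=Ds-He-\frac{\operatorname{tr}N}{s}\,Df=-(\operatorname{tr}N)\,e .$$

Both $\operatorname{div}S$ and $N$ vanish a.e. on $\{s=0\}$. Consequently

$$R_2=\int D(\Lambda(s))\cdot S\,D\psi=-\int\Lambda(s)\big(\operatorname{tr}(S\,D^2\psi)-(\operatorname{tr}N)\,e\cdot D\psi\big),$$

and

$$|R_2|\le C\int_{\mathcal O}\frac{s+|N|}{\max(s,t)}\le C\int_{\mathcal O}\vartheta\,\Theta .$$

Inserting these bounds and (3.7) into (3.6) proves (3.5). □

## 4. Existence and uniqueness of a minimizer

In this section the datum satisfies

$$p\in L^2(\Omega),\qquad p|_{\mathcal O}\in W^{1,1}(\mathcal O)+C^\omega(\mathcal O)\quad\text{for every }\mathcal O\Subset\Omega.\tag{4.1}$$

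We show that any concentration of $Df_k$ forces the distribution function of $|Df_k|$ to dominate a multiple of the integrand in (1.2). This is incompatible with the $L^1$ bound (3.1).

**PROPOSITION 4.1.** *Under (1.2) and (4.1), the sequence $Df_k$ is equi-integrable on each compact subset of $\Omega$.*

*Proof.* Fix $\mathcal O$ and $\psi$ as in Lemma 3.2. Put $s_k=|Df_k|$ and

$$\lambda_k(t)=\int_{\{s_k>t\}}\psi,\qquad m=\lim_{T\to\infty}\ \limsup_{k\to\infty}\int_{\{s_k>T\}}\psi s_k .$$

It suffices to prove that $m=0$.

On $\mathcal O$ write $p=p_0+p_1$, with $p_0\in W^{1,1}(\mathcal O)$ and $|p_1(x)-p_1(y)|\le K\omega(|x-y|)$, $K>0$. Given $t\ge1$, let $r=r(t)$ and

$$g_t(x)=\inf_{y\in\mathcal O}\Big(p_1(y)+K\frac{\omega(r)}r|x-y|\Big).$$

Then $|Dg_t|\le K\omega(r)/r$, and (2.2) gives $0\le p_1-g_t\le K\omega(r)$.

We apply Lemma 3.2 with $g=p_0+g_t$ and $Q=K\omega(r)$. Note that $Q\le K\omega(r(1))$. By the definition of $r(t)$,

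$$\frac{Q^2}{\kappa(t)}=K^2\frac{\omega(r)}r .$$

Let $t^*>t$ be defined by $\kappa(t^*)=\kappa(t)/2$. Then $t^*$ increases with $t$, and $\beta_t\ge\frac12$ on $[t^*,\infty)$. With $K_1=K+K^2/2$ we obtain

$$\frac12\int_{\{s_k>t^*\}}\psi s_k\le K_1\frac{\omega(r(t))}{r(t)}\lambda_k(t)+\int_{\{s_k>t\}}\psi|Dp_0|+Ct^{-1/2}+C\varepsilon_k.\tag{4.2}$$

Suppose that $m>0$. By (3.1), $|\{s_k>t\}|\le C/t$. Hence there is $t_0\ge1$, independent of $k$, such that the second and third terms on the right of (4.2) add up to at most $m/16$ for $t\ge t_0$.

Given $T>t_0$, the definition of $m$ provides a large $k$ with

$$\int_{\{s_k>T^*\}}\psi s_k\ge\frac m2,\qquad C\varepsilon_k\le\frac m{16}.$$

For this $k$, inequality (4.2) gives

$$\lambda_k(t)\ge\frac m{8K_1}\,\frac{r(t)}{\omega(r(t))}\qquad\text{for all }t\in[t_0,T].$$

Integrating in $t$ and using (3.1), we find

$$\frac m{8K_1}\int_{t_0}^T\frac{r(t)}{\omega(r(t))}\,dt\le\int_0^\infty\lambda_k(t)\,dt=\int\psi s_k\le C .$$

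As $T$ is arbitrary, this contradicts (1.2). □

**THEOREM 4.2.** *Let $\Omega\subset\mathbb R^d$ be bounded and open, and assume (H1)–(H3) and (1.2). For every $p$ satisfying (4.1), the functional $J$ has a unique minimizer $f_0$ in $\mathcal V=W^{1,1}(\Omega)\cap L^2(\Omega)$. If $0\le p\le1$, then $0\le f_0\le1$.*

*Proof.* Extend $f_k$ by zero. By (3.1), a subsequence converges weakly in $L^2(\Omega)$ to some $f_0$. Proposition 4.1 and the Dunford–Pettis theorem show that $f_0\in W^{1,1}(\mathcal O)$ and $Df_k\rightharpoonup Df_0$ in $L^1(\mathcal O)^d$, for every $\mathcal O$. Convexity and (3.1) give

$$\int_{\mathcal O}\big((p-f_0)^2+\phi(|Df_0|)\big)\le\liminf_kJ_k(f_k)\le\inf_{\mathcal V}J .$$

Letting $\mathcal O$ increase to $\Omega$ and using (2.1), we see that $f_0\in\mathcal V$ and that $f_0$ minimizes $J$.

The minimizer is unique because $J$ is strictly convex. If $0\le p\le1$, truncating $f_0$ at the levels $0$ and $1$ does not increase $J$. By uniqueness the truncation equals $f_0$. □

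## 5. Necessity of the integral condition

When (1.2) fails, we construct a flux which reaches the extreme value $\ell$ on a null set. This set must be large enough to carry a measure whose primitive has modulus $\omega$. It must also be small enough for the gradient associated with the flux to be integrable. A standard Cantor construction has both properties.

**LEMMA 5.1.** *Every compact interval of positive length contains a compact set $\Sigma$, carrying a probability measure $\nu$, such that*

$$\nu(I)\le C\omega(|I|),\qquad\big|\{y\in I:\operatorname{dist}(y,\Sigma)<r\}\big|\le C\,\omega(|I|)\,\frac r{\omega(r)}\tag{5.1}$$

*for all $r>0$ and all bounded intervals $I$ of positive length.*

*Proof.* An affine change of variable only alters the constants, so we work in $[0,1]$. Put $j_n=\lfloor\log_2(\omega(1)/\omega(2^{-n}))\rfloor$. Then $j_0=0$, $j_n-j_{n-1}\in\{0,1\}$, and $2^{-j_n}\asymp\omega(2^{-n})$. Let $\Sigma$ be the set of sums

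$$\sum_{n:\ j_n>j_{n-1}}\eta_n2^{-n},\qquad\eta_n\in\{0,1\}.$$

Let $\nu$ be the law of this sum when the digits $\eta_n$ are independent and uniformly distributed.

The partial sum up to index $n$ takes $2^{j_n}$ equally likely values in $2^{-n}\mathbb Z$, and the remainder lies in $[0,2^{-n}]$. So an interval of length at most $2^{-n}$ has mass at most $3\cdot2^{-j_n}$. Also, $\nu([y-2^{-n},y+2^{-n}])\ge2^{-j_n}$ for $y\in\Sigma$. This proves the first bound in (5.1), which is trivial for $|I|>1$. It also proves

$$\nu([y-r,y+r])\ge c\,\omega(r)\qquad(y\in\Sigma,\ 0<r\le1).$$

Let $E$ be the set in the second bound. If $r\ge|I|$, then $|E|\le|I|\le\omega(|I|)\,r/\omega(r)$. If $1<r<|I|$, then $|E|\le3r\le3\omega(|I|)\,r/\omega(r)$. In the remaining case, let $I'$ be the closed interval concentric with $I$ and five times as long. Fubini's theorem gives

$$c\,\omega(r)|E|\le\int_I\nu([y-2r,y+2r])\,dy\le4r\,\nu(I')\le Cr\,\omega(|I|).\qquad\square$$

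**THEOREM 5.2.** *Let $\Omega\subset\mathbb R^d$ be nonempty, bounded and open. Assume (H1)–(H3), and suppose that the integral in (1.2) is finite. Then there is $p\in C^\omega(\Omega)$ for which $J$ has no minimizer in $\mathcal V$.*

*Proof.* After a translation, $\Omega$ contains the closed ball of center $0$ and radius $4a$, for some $0<a\le1$. Take $\Sigma\subset[2a,3a]$ and $\nu$ from Lemma 5.1, and put $\delta=\operatorname{dist}(\cdot,\Sigma)$. Finiteness of the integral forces $r/\omega(r)\to0$ as $r\to0$. By (5.1), $|\Sigma|=0$, so $\nu$ is singular.

*Step 1: the flux.* Call the bounded components of $\mathbb R\setminus\Sigma$ gaps. Let $\Sigma'$ consist of $\Sigma$ and the midpoints of the gaps. Put $U=\pm\omega(\operatorname{dist}(\cdot,\Sigma'))$. The sign is $+$ on the left half of each gap and to the right of $\max\Sigma$, and $-$ elsewhere.

We claim that $|U(y)-U(y')|\le2\omega(|y-y'|)$. If $y$ and $y'$ lie in the same component of $\mathbb R\setminus\Sigma'$, this follows from subadditivity. Otherwise both points are within $|y-y'|$ of $\Sigma'$, and the claim is immediate.

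Let $u(y)=\int_{\min\Sigma}^yU$. Since $U$ has zero mean on each gap, $u=0$ on $\Sigma$. Off $\Sigma$, integration from the nearest point of $\Sigma$ and concavity give

$$u\ge\int_0^{\delta/2}\omega\ge\tfrac18\,\delta\,\omega(\delta).$$

Choose $\theta\in(0,1]$ with $\theta u\le\ell$ on $[0,4a]$. Choose $\chi\in C_c^\infty((a,4a))$ with $0\le\chi\le1$ and $\chi=1$ on $[2a,3a]$. Set

$$z=\chi\,(\ell-\theta u).$$

Then $z$ is Lipschitz, $z'\in C^\omega$, and $0\le z\le\ell$. Moreover,

$$z=\ell\ \text{ on }\Sigma,\qquad \ell-z\ge\theta u\ge\tfrac\theta8\,\delta\,\omega(\delta)\ \text{ on }[0,4a].\tag{5.2}$$

*Step 2: the datum.* Off $\Sigma$, define $G\ge0$ by $\phi'(G)=z$. This function vanishes outside $(a,4a)$. If $G(y)>t\ge0$, then $\ell-z(y)<\kappa(t)=r(t)\omega(r(t))$, and (5.2) implies $\delta(y)<8r(t)/\theta$. By (5.1), for every bounded interval $I$,

$$\int_IG=\int_0^\infty|\{y\in I:G(y)>t\}|\,dt\le C\omega(|I|)\int_0^\infty\frac{r(t)}{\omega(r(t))}\,dt\le C\omega(|I|).$$

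It follows that $F(y)=\int_0^yG+\nu([0,y])$ belongs to $C^\omega$. Define

$$f^*(x)=F(|x|),\qquad Z(x)=z(|x|)\frac x{|x|},\qquad p=f^*-\tfrac12\operatorname{div}Z .$$

The field $Z$ is Lipschitz with compact support in $\Omega$, and $\operatorname{div}Z=z'(|x|)+(d-1)z(|x|)/|x|$. Therefore $p\in C^\omega(\Omega)$. Since $\nu$ is singular and nonzero, $F$ is not absolutely continuous on $(a,4a)$. Hence $f^*\notin\mathcal V$.

*Step 3: the infimum.* Put $\xi_0(x)=G(|x|)x/|x|$, which is integrable. Almost everywhere, $Z$ is the gradient of $\xi\mapsto\phi(|\xi|)$ at $\xi_0$. Thus

$$B(x,\xi)=\phi(|\xi|)-\phi(|\xi_0(x)|)-Z(x)\cdot(\xi-\xi_0(x))\ge0 .$$

For $v\in\mathcal V$ we have $\int Z\cdot Dv=-2\int v(f^*-p)$. Expanding the squares gives

$$J(v)=C_0+\int_\Omega(v-f^*)^2+\int_\Omega B(x,Dv),\tag{5.3}$$

where $C_0=\int_\Omega\big(p^2-(f^*)^2+\phi(|\xi_0|)-Z\cdot\xi_0\big)$.

Let $\nu_n\ge0$ be mollifications of $\nu$ supported in $(a,4a)$, and put $v_n(x)=\int_0^{|x|}(G+\nu_n)$. Then $v_n\in\mathcal V$ and $v_n\to f^*$ in $L^2(\Omega)$. Since $\phi$ is $\ell$-Lipschitz, $B(x,Dv_n)\le(\ell-z(|x|))\,\nu_n(|x|)$. By (5.2),

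$$\int_\Omega B(x,Dv_n)\le C\int(\ell-z)\,\nu_n\,dy\longrightarrow C\int(\ell-z)\,d\nu=0 .$$

Hence $\inf_{\mathcal V}J=C_0$. By (5.3), a minimizer would have to equal $f^*$, which is not in $\mathcal V$. □

Theorems 4.2 and 5.2 together give the announced characterization.

**COROLLARY 5.3.** *Assume (H1)–(H3). For any nonempty bounded open set $\Omega\subset\mathbb R^d$, the following are equivalent:*

i) *condition (1.2) holds;*

ii) *$J$ attains its minimum on $\mathcal V$ for every $p\in C^\omega(\Omega)$;*

iii) *$J$ attains its minimum on $\mathcal V$ for every $p$ satisfying (4.1).*

The sum in (4.1) also allows us to locate the threshold on the fractional Sobolev scale.

**COROLLARY 5.4.** *Assume (H1) and $\phi''(t)\asymp t^{-\mu}$ at infinity, with $\mu>2$. For $1<q<\infty$ put*

$$\sigma_q=1-\frac2\mu\Big(1-\frac1q\Big).$$

*Then $J$ has a minimizer in $\mathcal V$ for every $p\in L^2(\Omega)\cap W^{\sigma_q,q}_{\rm loc}(\Omega)$. For each $0<\sigma<\sigma_q$ there is a bounded continuous $p\in W^{\sigma,q}(\Omega)$ for which it has none.*

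*Proof.* Put $\alpha=1-2/\mu$, so that $\sigma_q=\alpha+(1-\alpha)/q$. By Example (2), it suffices for the first assertion to verify (4.1) with $\omega(r)=r^\alpha$.

Multiply $p$ by a cutoff and expand it in compactly supported $C^2$ wavelets normalized in $L^\infty$. The coarse part of the expansion is $C^2$. Let $c_{j,i}$ be the coefficients at scale $2^{-j}$, $j\ge0$. We use two standard facts [16, Chapter 6]:

- membership in $W^{\sigma_q,q}(\mathbb R^d)$ implies $\sum2^{j(\sigma_qq-d)}|c_{j,i}|^q<\infty$;
- a wavelet series with $\sup2^{j\alpha}|c_{j,i}|<\infty$ belongs to $C^{0,\alpha}$.

With $b_{j,i}=2^{j\alpha}|c_{j,i}|$, the first fact reads $\sum2^{j(1-\alpha-d)}b_{j,i}^q<\infty$. The terms with $b_{j,i}\le1$ sum to a $C^{0,\alpha}$ function. The other terms sum to a $W^{1,1}$ function, since their $W^{1,1}$ norms add up to at most

$$C\sum_{b_{j,i}>1}2^{j(1-d)}|c_{j,i}|\le C\sum2^{j(1-\alpha-d)}b_{j,i}^q<\infty .$$

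For the second assertion choose $0<\gamma<\alpha$ with $\sigma q<1+\gamma(q-1)$. Let $p$ be the datum of Theorem 5.2 for $\omega(r)=r^\gamma$. Its formula defines a $C^{0,\gamma}$ function on $\mathbb R^d$ which is constant outside a ball.

By (5.1), at most $C2^{n\gamma}$ gaps have length in $(2^{-n-1},2^{-n}]$. Let $U_n$ equal $U$ on these gaps and $0$ elsewhere. Then $\|U_n\|_{L^1}\le C2^{-n}$, and the total variation of $U_n$ is at most $C$. The function $p-\frac\theta2\sum_{n\ge0}U_n(|\cdot|)$ has finite total variation. Hence, for $0<|y|\le\frac12$,

$$\|p(\cdot+y)-p\|_{L^1}\le C|y|+C\sum_{n\ge0}\min(|y|,2^{-n})\le C|y|\log\frac1{|y|}.$$

Together with the Hölder bound, this gives

$$\|p(\cdot+y)-p\|_{L^q}^q\le C|y|^{1+\gamma(q-1)}\log\frac1{|y|}.$$

Therefore $p\in W^{\sigma,q}(\Omega)$. □

*Remarks.* (1) For $\phi(t)=\sqrt{1+t^2}$ and $q=2$, the critical space is $H^{2/3}$ in every dimension.

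(2) Necessity refers to the whole class $C^\omega(\Omega)$. We do not prescribe the size of the datum in Theorem 5.2.

(3) For Lipschitz data, [1] also obtains local Lipschitz and $H^2$ bounds. These fail in the range of Theorem 4.2. Take $\phi(t)=\sqrt{1+t^2}$ and $\omega(r)=r^{1/3}$, and repeat the construction above with $\Sigma=\{5a/2\}$ and $\nu=0$. Then $G(y)\asymp|y-5a/2|^{-2/3}$ near $\Sigma$, so $p\in C^{0,1/3}$ and $f^*\in\mathcal V$. By (5.3), $f^*$ is the minimizer, and it does not belong to $H^1_{\rm loc}(\Omega)$.

## 6. Convergence of the half-quadratic algorithm

Write $\Phi(\xi)=\phi(|\xi|)$. The algorithm of [1, section 5] is based on the half-quadratic reduction of Geman and Yang [11]. It starts from any $f^0\in H^1(\Omega)$ and sets

$$b^{n+1}=Df^n-D\Phi(Df^n),\qquad f^{n+1}=\operatorname*{argmin}_{f\in H^1(\Omega)}\int_\Omega\Big((p-f)^2+\frac12|Df-b^{n+1}|^2\Big).$$

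Its convergence is proved in [1, Theorem 5.4] under the assumption $f_0\in H^1(\Omega)$. By Remark (3), this assumption can fail for our data. It can be avoided by means of the usual estimate for proximal gradient methods [2].

**THEOREM 6.1.** *In the setting of Theorem 4.2, suppose that $\Omega$ is Lipschitz and $\phi''\le1$. Then $f^n\to f_0$ strongly in $L^2(\Omega)$ and in $W^{1,1}(\Omega)$.*

*Proof.* The iterate $f^{n+1}$ minimizes the quadratic functional

$$T_n(v)=\int_\Omega\Big((p-v)^2+\Phi(Df^n)+D\Phi(Df^n)\cdot(Dv-Df^n)+\frac12|Dv-Df^n|^2\Big).$$

Since $0\le D^2\Phi\le I$, we have $J(v)\le T_n(v)\le J(v)+\frac12\|Dv-Df^n\|_{L^2}^2$. Expanding $T_n$ about its minimizer gives, for $v\in H^1(\Omega)$,

$$J(f^{n+1})+\tfrac12\|Dv-Df^{n+1}\|_{L^2}^2\le J(v)+\tfrac12\|Dv-Df^n\|_{L^2}^2 .$$

The choice $v=f^n$ shows that $J(f^n)$ is nonincreasing. Summing over $n$ for a fixed $v$ then gives

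$$J(f^n)\le J(v)+\frac1{2n}\|Dv-Df^0\|_{L^2}^2 .$$

As $\Omega$ is Lipschitz, $H^1(\Omega)$ is dense in $\mathcal V$. Therefore $J(f^n)\to J(f_0)$.

Because $D\Phi$ is bounded, the Euler equation for $f_0$ holds for all test functions in $\mathcal V$. It gives

$$J(f^n)-J(f_0)=\|f^n-f_0\|_{L^2}^2+\int_\Omega E(Df_0,Df^n),$$

where $E(\xi_0,\xi)=\Phi(\xi)-\Phi(\xi_0)-D\Phi(\xi_0)\cdot(\xi-\xi_0)\ge0$. Thus $f^n\to f_0$ in $L^2$, and consequently $\int\Phi(Df^n)\to\int\Phi(Df_0)$.

By strict convexity, $E$ has a positive lower bound on $\{|\xi_0|\le L,\ |\xi-\xi_0|\ge\eta\}$ for all $L,\eta>0$. Hence $Df^n\to Df_0$ in measure. Scheffé's lemma now gives $\Phi(Df^n)\to\Phi(Df_0)$ in $L^1$. By (2.1) the sequence $Df^n$ is equi-integrable, and Vitali's theorem [13] concludes the proof. □
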